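\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ew}{\mathcal{E}^{\mathrm{weak}}}
\newcommand{\Mr}{M_{\mathrm{reg}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Symmetry-Breaking Descent at Arbitrarily Weak Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osipov proposed lowering a $G$-invariant cost by moving a signal along the flow of a control field that minimizes a Ginzburg--Landau energy coupled to one gradient of the cost. His descent theorem asserts errors $O(\lambda^{-1/2})$ and a crossing of the decision boundary when the coupling $\lambda$ is large.

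We compute the infimum of this variational problem and its limiting deformation whenever the principal $G$-orbits have dimension at least three. For every $\lambda>0$, the deformations produced by all minimizing sequences converge to one explicit limit. If the target is admissible, both error constants are zero. We also find the optimal gap that one gradient is guaranteed to close, for smooth and for semiconcave costs. For two-dimensional orbits the same gap is closed above an explicit coupling, and small couplings can fail.

The main tool is a steering theorem: every control has an arbitrarily small $H^1$ perturbation whose autonomous flow, at a later time, approximates any prescribed orbit-preserving measurable map.
\end{abstract}

\tableofcontents

\section{Introduction}

Task costs such as error rates are discontinuous, and they are often unchanged when a symmetry group $G$ acts on the input. Osipov~\cite{Osipov} suggested reducing such a cost by letting the group generators $L_i$ act with coefficients $\phi^i(x)$ that vary in space. The signal $S$ is transported for a time $a$ along $A_\phi=\phi^iL_i$. The pair $(a,\phi)$ minimizes a geometric energy plus a penalty that points toward the decision boundary.

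His main result, \cite[Theorem~2]{Osipov}, concerns a cost that drops when a $C^{1,1}$ functional $F$ becomes nonpositive. Let $\Delta=F(S)>0$, let $L$ be the Lipschitz constant of $\nabla F$, and let $g_N$ be the part of $\nabla F(S)$ normal to $G\cdot S$. The theorem bounds the tangential leakage and the step error of a minimizer by $C_1/\sqrt\lambda$ and $C_2/\sqrt\lambda$. It asserts a crossing for large $\lambda$ when $\Delta\le\|g_N\|^2/(2L)$.

A large $\lambda$ allows the penalty to override the geometric energy. We therefore ask: \emph{how weak can the coupling be, and exactly which gaps $\Delta$ can be closed?}

\paragraph{Main mechanism.}
The geometric energy measures the control in $H^1\cap L^4$ and follows its flow for a fixed time only. The penalty sees the flow at the free time $a$. We show that these two pieces of information are independent. Most trajectories of a generic control pass through a family of flow boxes of tiny total volume. Inside the boxes they can be collapsed onto finitely many curves in each orbit, at an energy cost proportional to that volume. In dimension at least three, curves have zero $H^1$ capacity, so they can then be redirected at negligible cost.

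\section{Results Overview}

Let $k$ be the dimension of the principal orbits in the domain $M$. Let $K$ be the set of signals whose values on each orbit lie between the minimum and the maximum of $S$ on that orbit. No deformation leaves $K$. All results concern the exact nonlinear flow and the energy of~\cite{Osipov}.
\begin{itemize}
\item \emph{Every coupling suffices} (Theorem~\ref{thm:main}, the main result). For $k\ge3$, minimizing the coupled energy minimizes the geometric energy and the penalty simultaneously. If the target lies in $K$, then $C_1=C_2=0$ for every $\lambda>0$.
\item \emph{The optimal gap.} For semiconcave $F$, possibly nonsmooth, one subgradient $g$ guarantees a crossing if $\Delta$ is smaller than
\[
D=\frac{\|g\|^2}{2L}-\frac L2\dist\Big(S-\frac gL,\,K\Big)^2,
\]
and gives no guarantee if $\Delta>D$. Proposition~\ref{prop:smooth} gives the optimal gap for invariant $C^{1,1}$ functionals. The condition in~\cite{Osipov} does not involve $K$ and is not sufficient as stated (Remark~\ref{rem:range}).
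\item \emph{The optimal dimension.} For $k=2$ the same gaps are closed when $\lambda$ exceeds an explicit bound. Some lower bound is necessary (Proposition~\ref{prop:two}).
\item \emph{Descent without coupling} (Theorem~\ref{thm:pure}). For $k\ge3$, one minimizing sequence of the geometric energy serves all upper semicontinuous costs. A search over the flow time alone approaches the best value attainable by any deformation.
\end{itemize}

\section{Related Work}

\paragraph{Deformations that change a decision.}
The framework and the energies are due to Osipov~\cite{Osipov}, whose descent theorem is the closest earlier statement. Alaifari, Alberti and Gauksson~\cite{ADef} construct adversarial deformations by repeated linearization. Ruoss et al.~\cite{Ruoss} certify robustness with pixelwise intervals for deformed images, and $K$ is an analogue of those intervals.

\paragraph{Maps generated by flows.}
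Approximation of maps by diffeomorphisms in $L^p$ is studied in~\cite{BG}. Single autonomous flows are not universal in the uniform topology~\cite{RK,LLZ}. Liu, L\"u and Zuazua~\cite{LLZ} show that they do interpolate finite data in dimension at least two, by conjugating a model flow with a diffeomorphism that relocates finitely many points. We use that device in the auxiliary Lemma~\ref{lem:reach}. These results do not require the vector field to stay near a given one.

\paragraph{Compression and small capacity.}
Squeezing mass into thin sets and then transporting it cheaply is the strategy of Jerrard and Maor~\cite{JM}, for time-dependent fields and Sobolev orders below one. At order one, compression has a positive cost~\cite{MM}. Avila and Bochi~\cite{AB} compress most of the volume into a set of small measure by a $C^1$-small perturbation along a Rokhlin tower. Our Lemma~\ref{lem:boxes} adapts their non-invariant Rokhlin argument to flows.

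\paragraph{Extension of jets.}
The extremal functional in Proposition~\ref{prop:smooth} is the $C^{1,1}$ extension of Azagra, Le Gruyer and Mudarra~\cite{ALM}, specialized to a jet on a group orbit.

\paragraph{Our contribution.}
Theorem~\ref{thm:steer} combines towers with capacity for a single autonomous field. The field stays $H^1$-close to an arbitrary given one and is tangent to the orbits of a possibly non-transitive action. This determines the behavior of the coupled problem at every coupling strength.

\section{Analytic Framework}

\subsection{Geometric Setup}

Let $M$ be a closed connected Riemannian $n$-manifold with volume $\mu$. A compact connected Lie group $G$ acts smoothly on $M$ by isometries, with generators $L_1,\dots,L_d$. It acts on $L^2(M)$ by pullback, written $U\mapsto\gamma U$.

We use the principal orbit theorem~\cite{Bredon}. The principal orbits fill an open invariant set $\Mr$ of full measure, and $\pi:\Mr\to B=\Mr/G$ is a smooth fibre bundle with equivariant local trivializations. Its fibre is a closed connected manifold of dimension $k$. On $\Mr$, the map $c\mapsto c^iL_i(x)$ from $\R^d$ onto the tangent space of the orbit has a smooth right inverse $R(x)$. Thus a field $Y$ tangent to the orbits and compactly supported in $\Mr$ equals $A_{RY}$.

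\subsection{Technical Specification}

Fix $s>n/2+1$ and a scalar signal $S\in H^s(M)\subset C^1(M)$. A \emph{control} is a map $\phi\in H^s(M,\R^d)$. Write $\Phi^a_\phi$ for the flow of $A_\phi$, and set
\[
S_{a,\phi}=S\circ\Phi_\phi^a,\qquad r(a,\phi)=S_{a,\phi}-S .
\]
Unlabelled norms and inner products, and all regularity assumptions on costs, refer to $L^2(M)$. Let $P$ be the orthogonal projector onto $\operatorname{span}\{L_iS\}$. Put
\[
S_-(x)=\min_{Gx}S,\qquad S_+(x)=\max_{Gx}S,\qquad
K=\{U\in L^2: S_-\le U\le S_+\}.
\]
The set $K$ is closed, convex and $G$-invariant. The $L^2$ projection onto $K-S$ is
\[
\clip(u)=\max\{S_--S,\ \min\{u,\ S_+-S\}\}.
\]
An \emph{orbit map} is a measurable $f:M\to M$ with $f(x)\in Gx$ for all $x$. Every $\Phi^a_\phi$ is an orbit map, so $S_{a,\phi}\in K$.

\begin{lemma}[Reachable signals]\label{lem:reach}
\begin{enumerate}
\item[(a)] Every $U\in K$ equals $S\circ f$ a.e.\ for some orbit map $f$.
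\item[(b)] Every orbit map is an a.e.\ limit of continuous orbit maps.
\item[(c)] If $k\ge2$, the signals $S_{1,\psi}$ with $\psi$ smooth are dense in $K$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:reach}.

\section{Energy functional}

For $\alpha,\beta,v>0$, the geometric energy (variant (b) of~\cite{Osipov}) is
\[
\E[\phi]=\|P\,r(1,\phi)\|^2+\alpha\|\nabla\phi\|^2+\beta\big\||\phi|^2-v^2\big\|^2,
\qquad \E_0=\inf_\phi\E[\phi].
\]
Our proofs apply unchanged to variant (a), which omits $P$. Given a unit vector $\hat n\in L^2$, a step $\varepsilon_\star\ge0$ and weights $\lambda,\eta>0$, the coupled energy is
\begin{align*}
\Ew[a,\phi]&=\E[\phi]+Q(r(a,\phi)),\\
Q(r)&=\lambda\big(\langle\hat n,r\rangle-\varepsilon_\star\big)^2+\eta\big(\|r\|^2-\langle\hat n,r\rangle^2\big).
\end{align*}

\subsection{Approximate minimizers}

The energy controls $\phi$ in $H^1\cap L^4$ but not in $H^s$, and its infimum need not be attained. For $\delta\ge0$, we call $(a,\phi)$ a \emph{$\delta$-minimizer} if $\Ew[a,\phi]\le\inf\Ew+\delta$. Such pairs exist for every $\delta>0$. Exact minimizers are the case $\delta=0$.

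\subsection{The minimizer of the penalty}

We have $Q(r)=\|r-\varepsilon_\star\hat n\|_*^2$ for the equivalent Hilbert norm
\[
\|u\|_*^2=\lambda\langle\hat n,u\rangle^2+\eta\|u-\langle\hat n,u\rangle\hat n\|^2 .
\]

\begin{lemma}\label{lem:clip}
The unique minimizer of $Q$ on $K-S$ is $r^\circ=\clip(t\hat n)$, where $t$ is the unique solution of
\begin{equation}\label{eq:t}
\eta t+(\lambda-\eta)\langle\hat n,\clip(t\hat n)\rangle=\lambda\varepsilon_\star .
\end{equation}
Moreover, $Q(r)\ge Q(r^\circ)+\|r-r^\circ\|_*^2$ for all $r\in K-S$.
\end{lemma}

\begin{proof}
The function $t\mapsto\langle\hat n,\clip(t\hat n)\rangle$ is nondecreasing and $1$-Lipschitz. The left side of \eqref{eq:t} therefore has difference quotients between $\min(\lambda,\eta)$ and $\max(\lambda,\eta)$, so there is exactly one solution. For this $t$ we get $\nabla Q(r^\circ)=2\eta(r^\circ-t\hat n)$. Since $r^\circ$ is the projection of $t\hat n$, we have $\langle\nabla Q(r^\circ),r-r^\circ\rangle\ge0$ on $K-S$. Expanding $Q$ at $r^\circ$ gives the inequality.
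\end{proof}

\subsection{Steering by small perturbations}

\begin{theorem}[Steering]\label{thm:steer}
Let $k\ge3$. For every control $\phi_0$ and every $\varepsilon>0$ there is a time $a_0>0$ with the following property. For any finite list of orbit maps $f_1,\dots,f_m$ there is a smooth control $\phi$ such that
\[
\|\phi-\phi_0\|_{H^1}+\|\phi-\phi_0\|_{L^4}<\varepsilon
\]
and, for all $x$ outside a set of measure less than $\varepsilon$,
\[
\dist\big(\Phi^1_\phi x,\Phi^1_{\phi_0}x\big)<\varepsilon,\qquad
\dist\big(\Phi^{la_0}_\phi x,f_l(x)\big)<\varepsilon\quad(1\le l\le m).
\]
\end{theorem}

Nothing is assumed about the dynamics of $\phi_0$, and $a_0$ does not depend on the targets. The proof is in Appendix~\ref{app:steer}.

\section{Symmetry-Breaking Descent Theorems}

\subsection{Pure gauge descent}

\begin{theorem}[One minimizing sequence for all costs]\label{thm:pure}
Let $k\ge3$. There are smooth controls $\phi_j$ with $\E[\phi_j]\to\E_0$ and
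\[
\inf_{a>0}\|S_{a,\phi_j}-U\|\longrightarrow0\qquad\text{for every }U\in K.
\]
Consequently, for every upper semicontinuous cost $W$,
\[
\lim_{j\to\infty}\ \inf_{a>0}W(S_{a,\phi_j})=\inf_{a,\phi}W(S_{a,\phi}).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reach}(a), there are orbit maps $f_1,f_2,\dots$ such that the signals $S\circ f_l$ are dense in $K$. Given $j$, choose $\phi_0$ with $\E[\phi_0]<\E_0+1/j$ and apply Theorem~\ref{thm:steer} to $f_1,\dots,f_j$. The last two terms of $\E$ are continuous in $H^1\cap L^4$. Since $S$ is bounded and uniformly continuous, maps that are close in measure give signals that are close in $L^2$. For small $\varepsilon$ we thus obtain $\phi_j$ with
\[
\E[\phi_j]<\E_0+2/j,\qquad \|S_{la_0,\phi_j}-S\circ f_l\|<1/j\quad(l\le j).
\]
This proves the first claim. For the second, apply the first to $U=S_{a,\phi}$ and use upper semicontinuity at $U$.
\end{proof}

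In particular, every open cell that meets $K$ is entered by all but finitely many of the curves $a\mapsto S_{a,\phi_j}$. Unlike the probabilistic comparison in \cite[Theorem~1]{Osipov}, this statement places no budget on the step.

\subsection{Weakly coupled descent}

Let $W=w_0$ on $\{F\le0\}$ and $W=w_1>w_0$ elsewhere, and let $\Delta=F(S)>0$. We say that $(a,\phi)$ \emph{crosses} if $F(S_{a,\phi})\le0$. Some statements assume the one-sided bound
\begin{equation}\label{eq:upper}
F(U)\le q(U):=\Delta+\langle g,U-S\rangle+\tfrac L2\|U-S\|^2\qquad(U\in K),
\end{equation}
with $L>0$ and $g\ne0$. It holds for $g=\nabla F(S)$ if $\nabla F$ is $L$-Lipschitz. It also holds for every Clarke subgradient at $S$ if $F$ is \emph{$L$-semiconcave}, meaning that $F-\frac L2\|\cdot\|^2$ is continuous and concave. Set
\[
z=S-\frac gL,\qquad D=\frac{\|g\|^2}{2L}-\frac L2\dist(z,K)^2,\qquad
\kappa=\begin{cases}0,&k\ge3,\\ \beta v^4\mu(M),&k=2.\end{cases}
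\]

\begin{theorem}[Descent at arbitrarily weak coupling]\label{thm:main}
Let $k\ge2$ and $\lambda,\eta>0$. Let $(a,\phi)$ be any $\delta$-minimizer of $\Ew$, and write $r=r(a,\phi)$.

\smallskip\noindent
\emph{(i) Structure of minimizers.} With $r^\circ$ from Lemma~\ref{lem:clip},
\[
\big(\E[\phi]-\E_0\big)+\|r-r^\circ\|_*^2\le\kappa+\delta .
\]
If $k\ge3$, then $\inf\Ew=\E_0+Q(r^\circ)$.

\smallskip\noindent
\emph{(ii) Admissible targets.} If $P\hat n=0$ and $S+\varepsilon_\star\hat n\in K$, then $r^\circ=\varepsilon_\star\hat n$ and
\[
\|Pr\|\le\sqrt{\frac{\kappa+\delta}{\eta}},\qquad
|\langle\hat n,r\rangle-\varepsilon_\star|\le\sqrt{\frac{\kappa+\delta}{\lambda}} .
\]

\noindent
\emph{(iii) Crossing.} Assume \eqref{eq:upper}, and take $\hat n=-g/\|g\|$, $\varepsilon_\star=\|g\|/L$ and $\eta=\lambda$. Then, whether or not the target lies in $K$,
\[
\boxed{\ F(S_{a,\phi})\le\Delta-D+\frac{L(\kappa+\delta)}{2\lambda}\ }
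\]
In particular, if $k\ge3$ and $\Delta<D$, then for every $\lambda>0$ all $\delta$-minimizers with $\delta\le2\lambda(D-\Delta)/L$ cross.

\smallskip\noindent
\emph{(iv) Optimality.} Suppose that $F$ is $G$-invariant and satisfies \eqref{eq:upper}, and that $\Delta>D$. Then there is a $G$-invariant $L$-semiconcave functional, with value $\Delta$ and subgradient $g$ at $S$, for which no deformation crosses.
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:inf}
\inf\Ew\le\E_0+\kappa+Q(r^\circ).
\end{equation}
For $k\ge3$, apply Theorem~\ref{thm:pure} to $U=S+r^\circ$. For $k=2$, note that $r(a,\psi/a)=r(1,\psi)$, while $\E[\psi/a]\to\beta v^4\mu(M)$ as $a\to\infty$. Then use Lemma~\ref{lem:reach}(c) and $\E_0\ge0$.

By \eqref{eq:inf}, every $\delta$-minimizer satisfies
\begin{equation}\label{eq:excess}
\big(\E[\phi]-\E_0\big)+\big(Q(r)-Q(r^\circ)\big)\le\kappa+\delta .
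\end{equation}
Both brackets are nonnegative for every pair $(a,\phi)$. Together with Lemma~\ref{lem:clip}, this proves (i).

In (ii), $Q$ vanishes at $\varepsilon_\star\hat n\in K-S$, so this point is $r^\circ$. Also $\|Pr\|\le\|r-\langle\hat n,r\rangle\hat n\|$. Both bounds now follow from (i).

For (iii), complete the square:
\begin{equation}\label{eq:square}
q(U)=q_0+\tfrac L2\|U-z\|^2,\qquad q_0=\Delta-\frac{\|g\|^2}{2L}.
\end{equation}
With the stated parameters, $Q(r)=\lambda\|S+r-z\|^2$ and $Q(r^\circ)=\lambda\dist(z,K)^2$. Combine \eqref{eq:upper}, \eqref{eq:excess} and \eqref{eq:square}.

For (iv), let $\widetilde F(U)=\min_{\gamma\in G}q(\gamma U)$. It is invariant and $L$-semiconcave. Since $q(\gamma S)\ge F(\gamma S)=\Delta=q(S)$, we have $\widetilde F(S)=\Delta$. Thus $q$ touches $\widetilde F$ from above at $S$, and $g$ is a Clarke subgradient there. As $K$ is invariant, $\min_K\widetilde F=\min_Kq=\Delta-D>0$.
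\end{proof}

If $F$ is invariant, then $\gamma\mapsto q(\gamma S)$ is minimal at the identity, so $Pg=0$. The direction in (iii) is then the direction $-g_N/\|g_N\|$ of~\cite{Osipov}, where $g_N=(I-P)g$.

\begin{remark}[The original hypotheses]
Let $k\ge3$, $\hat n=-g_N/\|g_N\|$ and $S+\varepsilon_\star\hat n\in K$. Assume only, as in~\cite{Osipov}, that $\nabla F$ is $L$-Lipschitz near the segment from $S$ to $S+\varepsilon_\star\hat n$. By (i) and (ii), for all $\lambda,\eta>0$ every minimizing sequence satisfies
\[
F(S_{a,\phi})\longrightarrow F(S+\varepsilon_\star\hat n)\le\Delta-\|g_N\|\varepsilon_\star+\tfrac L2\varepsilon_\star^2 .
\]
It therefore eventually crosses if $\varepsilon_\star$ lies strictly between the roots of this quadratic. At the smaller root, which is the target used in~\cite{Osipov}, every exact minimizer crosses.
\end{remark}

\begin{remark}[A range condition is necessary]\label{rem:range}
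Take $F(U)=\int_M(1+\max S-U)\,d\mu$. It is invariant and affine, with $g_N=g=-1$, and $\|g_N\|^2\ge2L\Delta$ holds for small $L>0$. Yet $F\ge\mu(M)$ on $K$, so no deformation crosses.
\end{remark}

If $F$ is invariant and its curvature is bounded on both sides, one gradient gives information along the whole orbit $G\cdot S$, and this information can be averaged. Let $Z$ be the closed convex hull of $G\cdot z$, which is compact. Define
\[
D^\sharp=\frac{\|g\|^2}{2L}-\frac L2\min_{y\in Z}\Big[\dist(y,K)^2+\tfrac12\big(\|z\|^2-\|y\|^2\big)\Big]\ \ge\ D,
\]
and let $y^\sharp$ attain the minimum.

\begin{proposition}[Optimal gap for invariant $C^{1,1}$ costs]\label{prop:smooth}
Let $k\ge2$, let $F$ be invariant with $L$-Lipschitz gradient on $L^2$, and let $g=\nabla F(S)$. Take $\varepsilon_\star\hat n=y^\sharp-S$ and $\eta=\lambda$. Then every $\delta$-minimizer satisfies
\[
F(S_{a,\phi})\le\Delta-D^\sharp+\frac{L(\kappa+\delta)}{2\lambda}.
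\]
Conversely, there is an invariant functional with $L$-Lipschitz gradient, and with the same value and gradient at $S$, whose minimum on $K$ is $\Delta-D^\sharp$.
\end{proposition}

\begin{proposition}[Small coupling fails in dimension two]\label{prop:two}
Let $M=G=\R^2/\mathbb Z^2$, $v=1$ and $\alpha,\beta>0$. There are a smooth $S$ and an invariant $1$-semiconcave $F$ with $0<\Delta<D$ and $z\in K$ such that, with the parameters of Theorem~\ref{thm:main}(iii), no $\delta$-minimizer crosses when $\lambda$ and $\delta$ are small.
\end{proposition}

These are proved in Appendices~\ref{app:smooth} and~\ref{app:two}.

\section{Conclusion}

When the orbits have dimension at least three, the geometric energy and the task penalty do not compete. Any positive coupling selects the best deformation available in $K$, and the gap that one gradient can close is given by an explicit formula. In dimension two, the same gap is closed above an explicit coupling.

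The results describe the variational problem and do not give an efficient algorithm. Our controls use long flow times and fine spatial scales, and we give no bound on their $H^s$ norms. An implementation that caps either quantity solves a different problem.

\paragraph{Future work.}
It remains to find the optimal gap under a bound on flow time or resolution. The case $k=1$, where flows preserve the cyclic order on each orbit, is also left open.

\appendix

\section{Appendix: Proof of Lemma~\ref{lem:reach}}\label{app:reach}

We use Filippov's selection lemma~\cite{AF}: if $h(x,\xi)$ is continuous, $C$ is a compact metric space, and $u$ is measurable with $u(x)\in h(x,C)$, then $u(x)=h(x,\xi(x))$ for a measurable $\xi:M\to C$. Let $C$ be a closed ball in the Lie algebra with $\exp C=G$.

Since $Gx$ is connected, $S(Gx)=[S_-(x),S_+(x)]$. Taking $h=S(\exp(\xi)x)$ proves (a). Taking $h=\exp(\xi)x$ writes any orbit map as $\exp(\xi(x))x$, and approximating $\xi$ a.e.\ by continuous functions proves (b).

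Here and below we use a consequence of the inner regularity of $\pi_*\mu$:
\begin{itemize}
\item[$(*)$] For every open cover of $B$ there are finitely many disjoint compact sets, each inside one member of the cover, whose preimages fill $M$ up to arbitrarily small measure.
\end{itemize}
Controls chosen near these preimages can be patched with invariant cutoffs that have disjoint supports.

For (c), it suffices to approximate a continuous orbit map $f$ in measure by time-one maps. Fix $\varepsilon>0$ and a principal orbit $O$. Choose finitely many disjoint closed coordinate balls $D_i\subset O$ that cover all but a fraction $\varepsilon$ of $O$, with $D_i$ and $f(D_i)$ of diameter less than $\varepsilon$. Enlarge them to disjoint open coordinate balls $D_i'$, and pick $q_i\in D_i'\setminus D_i$.

The manifold $O'=O\setminus\bigcup D_i$ is $\varepsilon$-dense in $O$, and it is connected because $k\ge2$. Choose distinct $p_i\in O'$ within $2\varepsilon$ of every point of $f(D_i)$. Compactly supported diffeomorphisms of a connected manifold of dimension at least two act transitively on tuples of distinct points~\cite{MV}. So there is a diffeomorphism $h$ of $O$ that fixes every $D_i$ pointwise and sends each $q_i$ to $p_i$.

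Let $V$ be a smooth field supported in $\bigcup D_i'$ that equals $q_i-x$ on the coordinate convex hull of $D_i\cup\{q_i\}$. The flow of $h_*V$ contracts $D_i$ to $p_i$. The time-one map of a large multiple of $h_*V$ is therefore within $3\varepsilon$ of $f$ on $\bigcup D_i$. In an equivariant trivialization, the same field works on nearby orbits with error $4\varepsilon$. Apply $(*)$ and lift by $R$. \qed

\section{Appendix: Proof of Theorem~\ref{thm:steer}}\label{app:steer}

Zeros of a vector field count as periodic points.

\subsection{Removing periodic points}

\begin{lemma}\label{lem:aper}
If $k\ge2$, every control is a $C^1$ limit of smooth controls whose periodic points form a null set.
\end{lemma}

\begin{proof}
We may start from a smooth $\phi_0$. Choose smooth $\psi_j$ with dense span in $C^0(M,\R^d)$ and $\|\psi_j\|_{C^{j+1}}\le2^{-j}\varepsilon$. Let $\phi_\xi=\phi_0+\sum_j\xi_j\psi_j$, with the $\xi_j$ independent and uniform on $[-1,1]$. The pairs $(\xi,x)$ with $x$ periodic for $\phi_\xi$ form a $\sigma$-compact set. By Fubini, it suffices to show that a fixed $x\in\Mr$ is almost surely not periodic. It is almost surely not a zero, because some $A_{\psi_j}(x)$ is nonzero.

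Suppose that $x$ has least period $t_0>0$ for $\phi_{\xi^0}$, and denote that flow by $\Phi$. Take coordinates $z_1,\dots,z_k$ on $Gx$, centred at $x$, in which the velocity at $x$ is $\partial_{z_1}$. For $\phi$ near $\phi_{\xi^0}$ in $C^2$, the equation $z_1(\Phi^t_\phi x)=0$ has a unique solution $t(\phi)$ near $t_0$. The function $h(\phi)=z_2(\Phi_\phi^{t(\phi)}x)$ is $C^1$, and its derivative at $\phi_{\xi^0}$ is
\[
\psi\longmapsto\int_0^{t_0}dz_2\big(D\Phi^{t_0-t}A_\psi(\Phi^tx)\big)\,dt .
\]
This functional is nonzero, since the trajectory is a simple closed curve along which $A_\psi$ can take arbitrary values tangent to $Gx$. Hence some $\partial h/\partial\xi_j$ is nonzero on a product neighbourhood of $\xi^0$. In that neighbourhood, $\{h=0\}$ meets each line in direction $j$ at most once, so it is null. It contains every nearby $\xi$ for which $x$ has a period near $t_0$. Countably many such neighbourhoods of pairs $(\xi^0,t_0)$ cover all these pairs.
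\end{proof}

\subsection{Flow boxes of small volume}

By Lemma~\ref{lem:aper}, we may assume that $\phi_0$ is smooth with a null set of periodic points. Write $X_0=A_{\phi_0}$, $\Phi=\Phi_{\phi_0}$ and $\Lambda=\|\nabla X_0\|_\infty$. For an interval $I$, let $\Phi^IH=\bigcup_{t\in I}\Phi^tH$. Fix an open invariant set $M_1$ with compact closure in $\Mr$ and $\mu(M\setminus M_1)<\varepsilon$.

An \emph{adapted section} is an open hypersurface disc $\Sigma\subset M_1$ transverse to $X_0$, with coordinates $(y,w)\in\R^{k-1}\times B$ such that $w=\pi$ and $|\partial_{y_i}|,|dy_i|\le2$ on $\Sigma$. Here $y$ is extended to be constant along the flow.

Such a section passes through every $p\in M_1$ with $X_0(p)\ne0$. Indeed, take $\Sigma$ orthogonal to $X_0$ at $p$. Choose the $dy_i(p)$ metrically dual to an orthonormal basis of $T_p\Sigma\cap T_p(Gp)$, and shrink $\Sigma$.

In the flow coordinates $(t,y,w)\mapsto\Phi^t(y,w)$ we have $X_0=\partial_t$. The fields $\partial_{y_i}$ are tangent to the orbits, and Gronwall's inequality gives
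\begin{equation}\label{eq:distortion}
|\partial_{y_i}|,\ |dy_i|\le2e^{\Lambda}\qquad(0\le t\le1).
\end{equation}

\begin{lemma}\label{lem:boxes}
For every $\nu\in(0,\varepsilon)$ there are $T<\infty$, finitely many adapted sections $\Sigma_j$, and sets $C_j\subset\Omega_j\Subset\Sigma_j$, with $C_j$ compact and $\Omega_j$ open, such that:
\begin{enumerate}
\item[(1)] the flow embeds $[-1,3]\times\bigsqcup_j\overline\Omega_j$ in $M$, and the image (the \emph{boxes}) has volume less than $\nu$;
\item[(2)] every $x$ outside a set of measure less than $3\varepsilon$ lies outside the boxes, and its forward trajectory first meets $\bigcup\overline\Omega_j$ at a time $\tau(x)\in(1,T]$ and at a point of $\bigcup C_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=7N'$, where $N'$ is an integer with $\mu(M)/N'<\nu$. Call a set $H$ \emph{separated} if $p,\Phi^tp\in H$ and $|t|\le N$ imply $t=0$. Take a compact set $M_0\subset M_1$ of nonperiodic points with $\mu(M\setminus M_0)<\varepsilon$. A small transverse disc through a nonperiodic point is separated. So there are finitely many compact separated transverse discs $D_j\subset M_1$ with $M_0\subset\Phi^{[-1,1]}\bigcup D_j$. Define the Borel sets
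\[
H_j=D_j\setminus\Phi^{[-N,N]}(H_1\cup\dots\cup H_{j-1}),\qquad H=\bigcup_jH_j .
\]
Then $H$ is separated and $M_0\subset\Phi^{[-N-1,N+1]}H$.

The sets $\Phi^{[7i,7i+6]}\Phi^{N+1}H$, for $0\le i<N'$, are disjoint, so one of them has volume less than $\nu$. For that $i$, put $H'=\Phi^{N+3+7i}H$. Then $H'$ is separated and $\mu(\Phi^{[-2,4]}H')<\nu$. Every point of $M_0$ reaches $H'$ at a time in $[2,3N]$.

The set $H'$ lies in finitely many compact transverse discs. Split it into finitely many disjoint Borel pieces, each of which can be slid along the flow, by times in $(-1,1)$, into an adapted section $\Sigma_j$. By inner regularity, the slid pieces have compact subsets $C_j$ such that all of $M_0$, up to measure $\varepsilon/2$, reaches $\bigcup C_j$ by time $T=3N+1$.

Since $H'$ is separated, the flow is injective on $[-1,3]\times\bigsqcup C_j$, and the image lies in $\Phi^{[-2,4]}H'$. The flow is also a local diffeomorphism on $\R\times\bigsqcup\Sigma_j$. By compactness, (1) holds for all sufficiently small neighbourhoods $\Omega_j$ of $C_j$.

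Before its first visit to $\bigcup C_j$, a trajectory meets a compact part of each $\Sigma_j$ finitely often, at points outside $C_j$. These points fall outside $\overline\Omega_j$ as $\Omega_j$ shrinks to $C_j$. Thus, for small $\Omega_j$, the first visit to $\bigcup\overline\Omega_j$ lies in $\bigcup C_j$, up to a further loss of measure $\varepsilon/2$. Finally, discard the points of the boxes. The remaining points have $\tau>1$.
\end{proof}

\subsection{Construction of the control}

By Lemma~\ref{lem:reach}(b), we may take the $f_l$ continuous. It suffices to obtain errors bounded by fixed multiples of $\varepsilon$. Call the points in Lemma~\ref{lem:boxes}(2) \emph{good}. We will discard sets of measure at most $\varepsilon$ from the good set four more times.

\paragraph{Step 1: Collapsing trajectories onto curves.}
On $\R^{k-1}$, define
\[
V_0(p)=-\frac p{|p|}\big(|p|(1-|p|)\big)^{2/3}\quad(0<|p|<1),\qquad V_0=0\text{ elsewhere}.
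\]
This field is continuous and belongs to $H^1$. Every solution of $\dot p=V_0(p)$ that starts in the open unit ball reaches $0$ within time
\[
\int_0^1(\rho(1-\rho))^{-2/3}\,d\rho=\Gamma(1/3)^2/\Gamma(2/3)<6 ,
\]
and it stays there because $|p|$ is nonincreasing.

Choose finitely many disjoint closed balls in the open unit cube, with centres $p_h$, radii $\rho_h$ and total volume greater than $1-\varepsilon/\mu(M)$. Let $V$ be the periodic extension of $\sum_h\rho_hV_0((p-p_h)/\rho_h)$. By scaling, the mean of $|\nabla V|^2$ is bounded by a constant that depends only on $k$.

Fix $b\in C_c^\infty(0,1)$ with $b\ge0$ and $\int b=6$. Take $\zeta_j\in C_c^\infty(\Omega_j,[0,1])$ equal to $1$ near $C_j$. For $\sigma>0$ and a shift $\theta$ in the unit cube, set
\[
Y=b(t)\,\zeta_j(y,w)\,\sigma\sum_iV^i(y/\sigma-\theta)\,\partial_{y_i}
\]
in box $j$, and $Y=0$ elsewhere. Let $\phi_1=\phi_0+RY\in H^1\cap C^0$ and $X_1=A_{\phi_1}=X_0+Y$.

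As $\sigma\to0$ we have $\|RY\|_\infty=O(\sigma)$. In $\nabla(RY)$, every term in which the derivative does not fall on $V$ is also $O(\sigma)$. By \eqref{eq:distortion}, the remaining term is at most a constant times $\zeta_j|\nabla V|(y/\sigma-\theta)$. Periodic averaging then gives
\[
\limsup_{\sigma\to0}\ \sup_\theta\|RY\|_{H^1}^2\le C\nu .
\]
The constant $C$ depends only on $k$, $\Lambda$, $b$ and $\sup_{M_1}|R|$, and not on the boxes. We choose $\nu$ at the outset so that $C\nu<\varepsilon^2$. This fixes $T$ independently of the targets, and we set $a_0=T+4$. For small $\sigma$, the control $\phi_1$ is within $\varepsilon$ of $\phi_0$ in $H^1$ and in $L^4$.

For good $x$, let $(y(x),w(x))$ be the coordinates of $\Phi^{\tau(x)}x$. The rescaled open balls have centres in $\sigma(p_h+\theta+\mathbb Z^{k-1})$ and radii $\sigma\rho_h$. By Fubini, for each $\sigma$ we can choose $\theta$ so that $y(x)$ lies in one of these balls for all good $x$ outside a set of measure $\varepsilon$. Discard that set.

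From now on, $i$ indexes pairs consisting of a box $j$ and a rescaled ball. Let $W_i\subset B$ be the compact set of $w$ for which the closed ball at level $w$ meets $C_j$. Only finitely many $W_i$ are nonempty. For $w$ near $W_i$, let $u_i(w)\in\Omega_j$ be the centre of that ball at level $w$. For small $\sigma$, we have $\zeta_j=1$ on the whole ball at each level $w\in W_i$. In the normalized coordinate $p$ of the ball, the equation of $X_1$ is
\[
\dot t=1,\qquad\dot w=0,\qquad\dot p=b(t)V_0(p).
\]

Consequently, each good $x$ has a unique forward $X_1$-trajectory $\gamma_x$ on $[0,\tau(x)+1]$. It agrees with $\Phi^tx$ up to time $\tau(x)$. It then merges with the \emph{axis} $\Phi^{[0,1]}u_i(w)$, where $w=w(x)$ and $i=i(x)$ labels its ball, and it ends at $\Phi^1u_i(w)$. Until it reaches the axis, it runs in the open set where $X_1$ is smooth. By uniform continuity, we may also take $\sigma$ so small that
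\begin{equation}\label{eq:centre}
\dist\big(f_l(x),f_l(\Phi^{-\tau(x)}u_i(w))\big)<\varepsilon
\end{equation}
for all good $x$ and all $l\le m$. Fix such a $\sigma$.

\paragraph{Step 2: Prescribing the curves.}
For $w_0\in B$, let $I(w_0)=\{i:w_0\in W_i\}$. We claim that there are disjoint smooth embedded arcs $c_i:[0,ma_0]\to\pi^{-1}(w_0)$, for $i\in I(w_0)$, such that $c_i(t)=\Phi^tu_i(w_0)$ for $t\le5/2$ and
\begin{equation}\label{eq:arcs}
\dist\big(c_i(la_0-\tau),f_l(\Phi^{-\tau}u_i(w_0))\big)<\varepsilon
\qquad(0\le\tau\le T,\ 1\le l\le m).
\end{equation}
Indeed, the intervals $[0,3]$ and $[la_0-T,la_0]$ are pairwise disjoint, and the orbit is connected. So there are smooth curves that satisfy \eqref{eq:arcs} and follow $\Phi^tu_i(w_0)$ on $[0,3]$. On $[0,3]$ they are disjointly embedded, by Lemma~\ref{lem:boxes}(1).

Now use general position~\cite{Hirsch}. If a smooth map from a compact $1$-manifold to a manifold of dimension at least three is an embedding near a closed set, then it can be approximated by embeddings that agree with it on that set. Since $k\ge3$, this proves the claim.

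The function $R(\dot c_i-X_0)$ on the arcs vanishes for $t\le5/2$. Extend it smoothly to $M$ so that it vanishes near $\bigcup_ic_i([0,2])$, and add $\phi_0$. This gives a smooth control $\psi$ that has the arcs as trajectories and equals $\phi_0$ near their initial pieces. Put
\[
c_i(t,w)=\Phi_\psi^tu_i(w),\qquad i\in I(w_0).
\]
For all $w$ near $w_0$, we have $I(w)\subset I(w_0)$, and these arcs are disjointly embedded. They also equal $\Phi^tu_i(w)$ for $t\le2$ and satisfy \eqref{eq:arcs} with $w$ in place of $w_0$.

Apply $(*)$ to these neighbourhoods. We obtain disjoint compact sets $B_e\subset B$ with index sets $I_e$. After patching, a single smooth $\psi$ generates all the arcs $c_i(\cdot,w)$ with $i\in I_e$ and $w\in B_e$. Discard the good points that do not lie over $\bigcup B_e$, a set of measure at most $\varepsilon$. Define the compact set
\[
\Gamma=\bigcup_e\bigcup_{i\in I_e}c_i\big([2,ma_0]\times B_e\big).
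\]
It is a finite union of smooth images of compact subsets of manifolds of dimension $n-k+1$.

\paragraph{Step 3: Installing the curves.}
We first check that $\gamma_x$ misses $\Gamma$ for almost every good $x$. The axis of $x$ misses $\Gamma$, because the arcs in its orbit are disjointly embedded. If $\gamma_x$ meets $\Gamma$ earlier, then $x$ lies in the image of $\Gamma$ under the backward local flow of $X_1$, taken in the open set where $X_1$ is smooth. That image is covered by smooth images of manifolds of dimension $n-k+2<n$, so it is null. After discarding a set of measure $\varepsilon$, we may assume that $\dist(\gamma_x,\Gamma)>\vartheta_0$ for all good $x$, for some $\vartheta_0\in(0,1)$.

The $\rho$-neighbourhood of $\Gamma$ has volume $O(\rho^{k-1})$, which is $O(\rho^2)$. For $\vartheta<\vartheta_0$, let $\chi$ equal $1$ where $\dist(\cdot,\Gamma)\le\vartheta^2$ and $0$ where $\dist(\cdot,\Gamma)\ge\vartheta$. In between, let it be affine in $\log\dist(\cdot,\Gamma)$. Summing over dyadic shells gives $\|\nabla\chi\|^2=O(1/|\log\vartheta|)$. Set
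\[
\phi_2=\phi_1+\chi(\psi-\phi_1),\qquad X_2=A_{\phi_2}.
\]
Since $\psi-\phi_1$ is a fixed bounded $H^1$ function, $\phi_2\to\phi_1$ in $H^1\cap L^4$ as $\vartheta\to0$. Fix $\vartheta$ so that the difference is less than $\varepsilon$.

Let $x$ be good, with data $\tau,i,w$. Near $\gamma_x$ we have $X_2=X_1$. Hence every forward $X_2$-trajectory from $x$ follows $\gamma_x$ and is at $c_i(1,w)$ at time $\tau+1$. We check that it must continue along $c_i(\cdot,w)$.
\begin{itemize}
\item For $1\le t\le2$, the field $Y$ vanishes near $c_i(t,w)$, and both $X_0$ and $A_\psi$ equal $\partial_tc_i$ at that point.
\item For $2\le t\le ma_0$, we have $X_2=A_\psi$ near $c_i(t,w)$.
\end{itemize}
So $c_i(\cdot,w)$ solves the equation of $X_2$ on $[1,ma_0]$, and $X_2$ is Lipschitz near it. The forward trajectory of $x$ is therefore unique up to time $ma_0$.

At time $1$, this trajectory is at $\Phi^1x$, because $\tau>1$. At time $la_0$, it is at $c_i(la_0-\tau,w)$. By \eqref{eq:centre} and \eqref{eq:arcs}, that point is within $2\varepsilon$ of $f_l(x)$.

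\paragraph{Step 4: Smoothing.}
Choose smooth controls that converge to $\phi_2$ in $H^1$ and uniformly. For good $x$, their trajectories on $[0,ma_0]$ are equicontinuous, and every uniform limit solves the equation of $X_2$. By uniqueness, they converge to the trajectory found in Step 3. Pointwise convergence on the good set implies convergence in measure there. A late term of the sequence thus has all the required properties, after one last discard of measure $\varepsilon$. \qed

\section{Appendix: Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

By invariance, the descent lemma and \eqref{eq:square},
\[
F(U)\le q_0+\tfrac L2\|U-\gamma z\|^2\qquad(U\in L^2,\ \gamma\in G).
\]
Let $y=\sum p_iz_i$ be a convex combination of points $z_i\in G\cdot z$, and put $U_i=U+\frac12(z_i-y)$. Then $\sum p_iU_i=U$ and $\sum p_i\|z_i-y\|^2=\|z\|^2-\|y\|^2$. Since $F+\frac L2\|\cdot\|^2$ is convex,
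\begin{align*}
F(U)&\le\sum_ip_i\Big[F(U_i)+\tfrac L2\|U_i-U\|^2\Big]\\
&\le q_0+\tfrac L2\sum_ip_i\Big[\|U_i-z_i\|^2+\|U_i-U\|^2\Big]\\
&=q_0+\tfrac L2\Big[\|U-y\|^2+\tfrac12\big(\|z\|^2-\|y\|^2\big)\Big].
\end{align*}
By continuity, this bound holds for all $y\in Z$. With the stated parameters, \eqref{eq:excess} gives $\|S_{a,\phi}-y^\sharp\|^2\le\dist(y^\sharp,K)^2+(\kappa+\delta)/\lambda$. Taking $y=y^\sharp$ proves the first claim.

Let $F^\sharp(U)$ be the minimum of the last displayed line over $y\in Z$. It is invariant, and $\min_KF^\sharp=\Delta-D^\sharp$. Completing the square gives
\[
F^\sharp(U)=q_0+\tfrac L4\dist(2U,Z)^2-\tfrac L2\|U\|^2+\tfrac L4\|z\|^2 .
\]
Thus $\nabla F^\sharp(U)=-\frac L2(2\Pi_Z-I)(2U)$, where $\Pi_Z$ is the projection onto $Z$. The reflection $2\Pi_Z-I$ is $1$-Lipschitz, so $\nabla F^\sharp$ is $L$-Lipschitz. Finally, $F\le F^\sharp\le q$ with equality at $S$. Hence $F^\sharp(S)=\Delta$ and $\nabla F^\sharp(S)=g$. \qed

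\section{Appendix: Proof of Proposition~\ref{prop:two}}\label{app:two}

Here $L_i=\partial_i$, so $A_\phi=\phi$. Let $N=200$ and
\begin{gather*}
S=\tfrac12(\cos2\pi x_1+\cos2\pi x_2),\qquad
z=\tfrac12S+\tfrac14(\cos2\pi Nx_1+\cos2\pi Nx_2),\\
F(U)=\tfrac12\dist(U,G\cdot z)^2-\tfrac12\cdot16^{-2}.
\end{gather*}
Then $K=\{|U|\le1\}$ contains $z$, and $z$ is the point of $G\cdot z$ nearest to $S$. So \eqref{eq:upper} holds with $L=1$ and $g=S-z$. We have $\|g\|^2=\frac18$ and $0<\Delta<D=\frac1{16}$. If $F(U)\le0$, then both Fourier coefficients $\widehat U(N,0)$ and $\widehat U(0,N)$ have modulus at least $\frac18-\frac1{16}=\frac1{16}$.

The constant control $(1,0)$ has zero geometric energy. Comparing with it at $a=0$ shows that every $\delta$-minimizer has $\E[\phi]\le\lambda/8+\delta$. It therefore suffices to rule out crossing pairs $(a_j,\phi_j)$ with $\E[\phi_j]\to0$.

Suppose that such pairs exist. Along a subsequence, $\phi_j$ converges in $H^1$ to a constant $c$ with $|c|=1$. By symmetry, assume $|c_1|\ge1/\sqrt2$. Put $\ell=1/(2N|c_1|)$, $\Phi_j=\Phi_{\phi_j}$ and $U_j=S_{a_j,\phi_j}$.

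\emph{All trajectories move slowly.} Let $m_j(x_1)=\max_{x_2}|\phi_j-c|$. The one-dimensional Sobolev inequality gives $m_j\to0$ in $L^2(\R/\mathbb Z)$. Suppose that the lifted first coordinate of a trajectory sweeps an interval of length $h$ in time $\ell$. Where $m_j\le1$, its speed is at most $2$. Hence
\[
h\le2\ell+(h+1)\,|\{m_j>1\}| .
\]
Since $2\ell\le\sqrt2/N$, we get $h\le2/N$ for large $j$, uniformly over trajectories. The same holds for the second coordinate. As $|\partial_iS|\le\pi$ and $\Phi_j^\ell$ commutes with $\Phi_j^{a_j}$,
\begin{equation}\label{eq:slow}
\|U_j\circ\Phi_j^\ell-U_j\|_\infty\le4\pi/N .
\end{equation}

\emph{The flow almost reverses one Fourier mode.} Let $e_t(x)=e^{-2\pi\mathrm iN(x_1-c_1t)}$, so that $e_\ell=-e_0$. Integration by parts gives
\[
\frac d{dt}\int(U_j\circ\Phi_j^{\ell-t})\,e_t\,dx=\int(U_j\circ\Phi_j^{\ell-t})\operatorname{div}\big((\phi_j-c)e_t\big)\,dx .
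\]
The right side tends to zero uniformly in $t$, because $|U_j|\le1$. Integrating over $[0,\ell]$ yields $\int(U_j\circ\Phi_j^\ell)e_0\,dx=-\widehat U_j(N,0)+o(1)$. With \eqref{eq:slow},
\[
|\widehat U_j(N,0)|\le2\pi/N+o(1)<\tfrac1{16}
\]
for large $j$. This contradicts $F(U_j)\le0$. \qed

\end{document}
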